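# The price of the kernel estimate on convex classes of densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal F$ be a convex class of densities and $R_n$ its minimax expected $L_1$ error for an i.i.d. sample of size $n$. Let $L_n$ be the same quantity when only kernel estimates $n^{-1}\sum K(x,X_i)$, with arbitrary signed $K$, are allowed. We prove that

$$\sqrt n\,L_n\leqslant 650\sqrt N\,R_N\qquad\text{whenever } N\geqslant n\text{ and }R_N\leqslant \frac1{1250\,n}.$$

Thus kernel estimates lose only a constant factor when $R_n$ is of order $(\log n)^a/\sqrt n$. If $R_n=O(n^{-\alpha})$ with $1/3<\alpha<1/2$, then $L_n=O(n^{-(3\alpha-1)/(2\alpha)})$. This exponent is best possible, and for $\alpha=1/3$ there need be no polynomial rate at all. We also find the best exponents for convex classes with bounded likelihood ratios, and for translation invariant convex classes on the torus, where ordinary convolution kernels suffice.

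**Keywords:** density estimation, $L_1$ error, kernel estimate, linear estimate, minimax risk, convex class.

## 1. Introduction

We study how much can be lost by using a kernel estimate

$$f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i)$$

instead of an arbitrary density estimate. Here $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R^d$ or on the torus $\mathbb R^d/\mathbb Z^d$. The kernel $K$ is any measurable real function of two arguments (Whittle, 1958; Walter and Blum, 1979). It is a *convolution kernel* if it is an integrable function of their difference. For a class $\mathcal F$ of densities, put

$$J_n(K,f)=E\left(\int|f_n-f|\right),\qquad L_n=\inf_K\sup_{f\in\mathcal F}J_n(K,f).$$

The kernel may thus depend upon $n$ and $\mathcal F$. Let $R_n$ be the corresponding infimum over all estimates, so that $R_n\leqslant L_n$. We say that $\mathcal F$ has *ratios bounded by $B$* if $f\leqslant Bg$ for all $f,g\in\mathcal F$. Our basic inequality goes in the opposite direction.

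**Theorem 1.** *Let $\mathcal F$ be convex and $N\geqslant n\geqslant1$. If $R_N\leqslant1/(1250n)$, then*

$$L_n\leqslant650\sqrt{N/n}\;R_N .$$

*If $\mathcal F$ has ratios bounded by $B$, the same holds whenever $R_N\leqslant\sqrt{N/n}\,/(1250Bn)$.*

The first statement assumes nothing about smoothness, tails or dimension. It says that the normalized error $\sqrt N R_N$ achieved by any method on a large enough sample is achieved, up to a constant, by a kernel estimate on the smaller sample. For polynomial rates the worst possible loss is as follows.

**Theorem 2.** *Let $\mathcal F$ be convex, with $R_n=O(n^{-\alpha})$ and $\alpha<1/2$. Then $L_n=O(n^{-\beta})$ in each of these cases:*

(i) *$\alpha\geqslant1/3$ and $\beta=(3\alpha-1)/(2\alpha)$;*

(ii) *$\mathcal F$ has bounded ratios, $\alpha>1/4$ and $\beta=(4\alpha-1)/(2\alpha+1)$;*

(iii) *$\mathcal F$ is a translation invariant class on the torus, $\alpha>1/4$ and $\beta=(4\alpha-1)/(4\alpha)$. Here convolution kernels suffice.*

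*None of the exponents can be improved. In each case and for each such $\alpha$, there is a one-dimensional convex class of the stated kind with $R_n=O(n^{-\alpha})$ and*

$$L_n\geqslant c\,n^{-\beta}(\log n)^{-6},\qquad n\geqslant2,$$

*for some $c>0$. In case* (iii) *the logarithm can be omitted.*

Table 1 lists some values of $\beta$.

**Table 1**

| $\alpha$ | Any convex class | Bounded ratios | Invariant, on the torus |
|---|---|---|---|
| 4/9 | 3/8 | 7/17 | 7/16 |
| 2/5 | 1/4 | 1/3 | 3/8 |
| 1/3 | 0 | 1/5 | 1/4 |

Close to the rate $1/\sqrt n$ the loss disappears, and Section 5 locates the boundary. For nondecreasing slowly varying $\ell$, the bound $O(\ell(n)/\sqrt n)$ passes from $R_n$ to $L_n$ on all convex classes if and only if $\ell(n^2)=O(\ell(n))$.

Our starting point is Devroye (1989), who showed that every convolution kernel estimate on the line has expected error at least $1/\sqrt{528n}$ at every density. Bounds depending upon the density are due to Watson and Leadbetter (1963) in $L_2$ and Devroye (1988) in $L_1$. Devroye regards his bound as the cost of the method, and distinguishes it from minimax bounds, which concern all methods but only the worst density of a class.

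The theorems above connect the two kinds of bound. For example, let $f$ be a density on the torus and $0<\beta<1/2$. If the best convolution kernel for this one $f$ does not have error $O(n^{-\beta})$, then by (iii) no estimate of any kind has error $O(n^{-1/(4-4\beta)})$ uniformly over the location mixtures of $f$.

Linear methods are known to be nearly minimax for a single linear functional on a convex class (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). For a whole function or vector, the classical comparisons concern Gaussian noise and sets of special shape: ellipsoids (Pinsker, 1980), quadratically convex orthosymmetric sets (Donoho, Liu and MacGibbon, 1990), or polytopes with few facets (Javanmard and Zhang, 2012). Donoho, Johnstone, Kerkyacharian and Picard (1996) found Besov classes on which linear density estimates have the wrong $L_p$ rate.

For bounded convex classes of densities, Shrotriya and Neykov (2022) characterize the unrestricted $L_2$ risk by local entropy. Krieg, Novak and Ullrich (2024) treat a noiseless question of the same type as ours, namely the largest gain from adaptive and randomized algorithms on a convex set. We know of no earlier determination of the largest gap between the rates of $L_n$ and $R_n$.

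## 2. Proof of Theorem 1

A *prior* is a probability measure $\Pi$ on finitely many members of $\mathcal F$. It is enough to find a good kernel for each prior.

**Lemma 1.** *If for every prior there is a $K$ with $\sum_f\Pi(f)J_n(K,f)\leqslant r$, then $L_n\leqslant r$.*

**Proof.** Let $f_1,f_2,\dots$ be $L_1$-dense in $\mathcal F$. The set of $z\in\mathbb R^s$ that dominate $(J_n(K,f_j))_{j\leqslant s}$ for some $K$ is convex. It contains $(r+1/s,\dots,r+1/s)$. Otherwise a separating hyperplane, perturbed to have positive coefficients, would give a prior contradicting the hypothesis. So some $K_s$ has $J_n(K_s,f_j)\leqslant r+1/s$ for $j\leqslant s$.

For i.i.d. $Y_i$, conditioning on $Y_1$ gives $E|Y_1|\leqslant2E|\sum Y_i|$. Hence

$$\iint|K(x,y)|f(y)\,dy\,dx\leqslant2n\,(1+J_n(K,f)).\tag{1}$$

By the theorem of Komlós (1967), an $L_1$-bounded sequence has a subsequence all of whose further subsequences converge almost everywhere, in the Cesàro sense, to one integrable function. By (1) and diagonalization, a subsequence of $(K_s)$ converges in this sense to a kernel $K$, with respect to every measure $dx\,f_j(y)dy$.

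Dropping initial terms does not change the limit, so convexity and Fatou's lemma give $J_n(K,f_j)\leqslant r$ for all $j$. Each $f\in\mathcal F$ is an almost everywhere limit of $f_j$'s. Writing $J_n(K,f)$ as an integral over $(x,y_1,\dots,y_n)$ and using Fatou's lemma again gives $J_n(K,f)\leqslant r$. $\square$

Fix $N$ and $g\in\mathcal F$, and write $\langle k,u\rangle=\int ku$. A *design* $D$ is a finite list of pairs $(w_i,f_i)$ with $f_i\in\mathcal F$, $w_i>0$ and $\sum w_i\leqslant1$. With $0/0=0$, put

$$u_i=w_i(f_i-g),\qquad\mu=g+\sum w_if_i,\qquad G_{ij}=\int\frac{u_iu_j}{\mu},\qquad H=NG(I+NG)^{-1}.$$

Note that $\sum|u_i|\leqslant\mu$. For bounded functions $k$ define

$$Q_D(k)=\sum\langle k,u_i\rangle^2+\frac{\langle k^2,\mu\rangle}N .$$

Let $u(x)$ be the vector with entries $u_i(x)$, and set

$$a(x)=(I+NG)^{-1}u(x),\qquad k_x=\frac N\mu\sum a_i(x)u_i,\qquad v_D(x)=a(x)^{\mathsf T}u(x).$$

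Then $u_i(x)-\langle k_x,u_i\rangle=a_i(x)$ and $v_D=|a|^2+Na^{\mathsf T}Ga$. Expanding the squares shows that, for all bounded $k$,

$$\sum\big(u_i(x)-\langle k,u_i\rangle\big)^2+\frac{\langle k^2,\mu\rangle}N=v_D(x)+Q_D(k-k_x).\tag{2}$$

Thus $k_x$ solves a penalized least squares problem with value $v_D(x)$. This value bounds the error of every estimate, by an $L_1$ form of the van Trees argument (see Gill and Levit, 1995). Put $\rho=38R_N$.

**Lemma 2.** *For every design, $\int\sqrt{v_D}\leqslant\rho$.*

**Proof.** Let the $\theta_i$ be independent with density $p(\theta)=6\cos^2(3\pi(\theta-\frac12))$ on $[\frac13,\frac23]$, which has Fisher information $36\pi^2$. By convexity $f_\theta=g+\sum\theta_iu_i$ lies in $\mathcal F$, and $f_\theta\geqslant\mu/3$. Draw $X_1,\dots,X_N$ from $f_\theta$, and let $\hat f$ be any estimate.

Fix $x$ with $v=v_D(x)>0$, and write $a=a(x)$ and $Z=f_\theta(x)-\hat f(x)$. The derivative of $Z$ with respect to $\theta$ along $a$ is $v$. The derivative along $a$ of the logarithm of the joint density is

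$$S=\sum_ia_i\frac{p'(\theta_i)}{p(\theta_i)}+\sum_{l=1}^N\frac{a^{\mathsf T}u(X_l)}{f_\theta(X_l)}.$$

Its terms have mean zero and are uncorrelated, so

$$ES^2\leqslant36\pi^2|a|^2+3Na^{\mathsf T}Ga\leqslant36\pi^2v.$$

For $s>0$, let $\psi(z)$ be $z/s$ truncated to $[-1,1]$. Since $p$ vanishes at its endpoints, integration by parts in $\theta$ gives

$$\frac vs\,P(|Z|<s)=-E(\psi(Z)S)\leqslant6\pi\sqrt v .$$

Hence $E|Z|\geqslant\int_0^\infty(1-6\pi s/\sqrt v)_+\,ds=\sqrt v/(12\pi)$. Integrate over $x$, and use $12\pi<38$. $\square$

Now assume either hypothesis of Theorem 1, fix a prior $\Pi$, and take

$$g=\sum_f\Pi(f)f,\qquad m=\lceil N/n\rceil,\qquad w=\frac1{3m}.$$

Let $h(D,f)$ be the smallest $h\geqslant0$ such that

$$\langle k,w(f-g)\rangle^2\leqslant h\left(Q_D(k)+\frac{w\langle k^2,f\rangle}N\right)\quad\text{for all bounded }k.\tag{3}$$

This is the leverage of a new pair $(w,f)$, allowing for the fact that the pair also changes $\mu$. The leave-one-out step below is familiar from row sampling of matrices (Cohen et al., 2015).

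**Lemma 3.** *There is a design $D_0$ of total weight at most $2/3$ with $\sum_f\Pi(f)h(D_0,f)\leqslant4/3$.*

**Proof.** Consider a design $D$ with pairs $(w,f_0),\dots,(w,f_m)$. The definitions give $\operatorname{tr}H=N\int v_D/\mu$. Since $v_D\leqslant|u|^2\leqslant\mu^2$, Lemma 2 yields $\operatorname{tr}H\leqslant N\rho$. If the ratios are bounded by $B$, then $|u|^2\leqslant(m+1)w^2B^2g^2\leqslant B^2\mu^2/m$, and so $\operatorname{tr}H\leqslant N\rho B/\sqrt m$. Under either hypothesis, therefore,

$$\operatorname{tr}H\leqslant\frac{38N}{1250n}\leqslant\frac m{32}.\tag{4}$$

Let $T$ map $k\in L_2(\mu)$ to the vector $(\langle k,u_i\rangle)_i$. Then $TT^*=G$, the form $Q_D$ belongs to the operator $T^*T+I/N$, and $T(T^*T+I/N)^{-1}T^*=H$. By the Cauchy–Schwarz inequality,

$$\langle k,u_0\rangle^2\leqslant H_{00}\,Q_D(k).$$

Let $D'$ be $D$ without $(w,f_0)$. Then $Q_D(k)=Q_{D'}(k)+\langle k,u_0\rangle^2+w\langle k^2,f_0\rangle/N$. Thus $H_{00}\leqslant\frac12$ implies $h(D',f_0)\leqslant1$.

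Draw $f_0,\dots,f_m$ independently from any prior $\Pi'$, keeping $g$ fixed. By symmetry and (4), $P(H_{00}>\frac12)\leqslant1/16$. So some design $D'$ of total weight $1/3$ has $h(D',f)\leqslant1$ on a set of $\Pi'$-probability at least $15/16$. Call these $f$ covered by $D'$.

Apply this in rounds $j=0,1,\dots$, taking for $\Pi'$ the prior $\Pi$ conditioned on the densities not yet covered. The mass that reaches round $j$ is at most $16^{-j}$, so there are finitely many rounds.

Multiply the weights of the design $D'_j$ from round $j$ by $2^{-j}$, and join the resulting lists to form $D_0$. Its total weight is at most $2/3$, and $Q_{D_0}\geqslant4^{-j}Q_{D'_j}$. A density covered in round $j$ therefore has $h(D_0,f)\leqslant4^j$. Finally, $\sum16^{-j}4^j=4/3$. $\square$

We now construct the kernel by a telescoping argument of the kind used in on-line regression (Azoury and Warmuth, 2001). Draw $f_1,\dots,f_m$ independently from $\Pi$. Let $D_t$ be $D_0$ followed by $(w,f_1),\dots,(w,f_t)$, with value $v_t$ and solution $k_{t,x}$. Put

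$$\Delta_t=v_t-v_{t-1},\qquad h_t=h(D_0,f_t)\geqslant h(D_{t-1},f_t).$$

Fix $t$ and $x$, and abbreviate $k=k_{t-1,x}$ and $k^*=k_{t,x}$. Let

$$b_t(x)=f_t(x)-g(x)-\langle k,f_t-g\rangle,$$

and let $b^*$ be the same expression with $k^*$ in place of $k$. Using (2) for $D_t$ and for $D_{t-1}$, both at $k^*$, we get

$$\Delta_t(x)=Q_{D_{t-1}}(k^*-k)+(wb^*)^2+\frac{w\langle k^{*2},f_t\rangle}N .$$

Apply (3) to $k^*-k$, and use $(k^*-k)^2\leqslant2k^{*2}+2k^2$. This gives

$$w|b_t(x)|\leqslant\sqrt{\Delta_t(x)}+\sqrt{2h_t}\left(\Delta_t(x)+\frac{w\langle k^2,f_t\rangle}N\right)^{1/2}.$$

Set $U_t=\int\sqrt{\Delta_t}$ and $V_t=\int(\langle k_{t-1,x}^2,f_t\rangle/N)^{1/2}dx$. Integration over $x$ yields

$$w\int|b_t|\leqslant U_t+\sqrt{2h_t}\,\big(U_t+\sqrt w\,V_t\big).\tag{5}$$

By Minkowski's inequality and Lemma 2, $\sum_tU_t^2\leqslant(\int\sqrt{v_m})^2\leqslant\rho^2$. We can thus fix a nonrandom $t$ with $EU_t^2\leqslant\rho^2/m$. Since $f_t$ is independent of $D_{t-1}$ and has mean $g$, the same two results give

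$$E(V_t^2\mid D_{t-1})\leqslant\left(\int\sqrt{\langle k_{t-1,x}^2,g\rangle/N}\,dx\right)^2\leqslant\left(\int\sqrt{v_{t-1}}\right)^2\leqslant\rho^2 .$$

From (5), Lemma 3 and the Cauchy–Schwarz inequality,

$$E\int|b_t|\leqslant3\sqrt m\,\rho\left(1+\sqrt{8/3}\,\big(1+1/\sqrt3\big)\right)\leqslant11\sqrt m\,\rho .$$

Define the kernel

$$K(x,y)=g(x)+k_{t-1,x}(y)-\langle k_{t-1,x},g\rangle .$$

For a sample of size $n$ from $f_t$, its estimate has bias $-b_t(x)$ and variance at most $\langle k_{t-1,x}^2,f_t\rangle/n$. As $m\leqslant2N/n$,

$$EJ_n(K,f_t)\leqslant11\sqrt m\,\rho+\sqrt{N/n}\,EV_t\leqslant17\sqrt{N/n}\,\rho\leqslant650\sqrt{N/n}\,R_N .$$

But $K$ is independent of $f_t$, which has law $\Pi$. So some realization of $K$ has $\Pi$-average error at most $650\sqrt{N/n}\,R_N$, and Lemma 1 completes the proof. $\square$

## 3. Proof of Theorem 2: the upper bounds

From now on, $c$ and $C$ are positive constants that may change from line to line.

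For (i), take $N=\lceil Cn^{1/\alpha}\rceil$ with $C$ large in the first statement of Theorem 1. For (ii), take $N=\lceil Cn^{3/(2\alpha+1)}\rceil$ in the second. In both cases $L_n=O(n^{-1/2}N^{1/2-\alpha})=O(n^{-\beta})$.

For (iii), we first check that convolution kernels suffice. If $K$ has maximal error $r<\infty$ on $\mathcal F$, then so has $K(x+z,y+z)$ for each $z$. Averaging (1) over the translates of $f$ shows that $K$ is integrable. By convexity of $J_n$ in the kernel, the convolution kernel $\int K(x+z,y+z)\,dz$ has maximal error at most $r$.

We may assume that $\mathcal F$ is closed in $L_1$. Indeed, an estimate is improved by replacing it by zero when its norm exceeds 2, and its expected error is then continuous in $f$. Now $\mathcal F$ contains the uniform density and the Fejér means of all its members.

Let $\phi_f(t)$, $t\in\mathbb Z^d$, be the Fourier coefficients of $f$. For a prior $\Pi$ and $t\neq0$, put $p_t=\sum_f\Pi(f)|\phi_f(t)|^2$. Set $\gamma=1/(2\alpha)-1\in(0,1)$.

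**Lemma 4.** *Uniformly over priors and $\lambda>0$, we have $\sum_{t\neq0}p_t/(p_t+\lambda)\leqslant C\lambda^{-\gamma}$.*

**Proof.** Let $\mathcal F'$ be the compact set of members of $\mathcal F$ that are trigonometric polynomials of at most a given degree. Let $W<\infty$ be the supremum of $\tau^\gamma\#\{t:p_t\geqslant\tau\}$ over $\tau>0$ and priors on $\mathcal F'$. For such priors,

$$\sum_t\frac{p_t}{p_t+\lambda}\leqslant\frac1\lambda\int_0^\lambda\#\{t:p_t\geqslant\tau\}\,d\tau\leqslant\frac{W\lambda^{-\gamma}}{1-\gamma}.\tag{6}$$

It suffices to bound $W$ independently of the degree, for the lemma then follows by taking Fejér means and using Fatou's lemma.

We work in the space of mean zero trigonometric polynomials of at most the given degree, with the $L_2$ norm. The operator $\Sigma=\sum_f\Pi(f)(f-1)\otimes(f-1)$ has diagonal entries $p_t$ in the Fourier basis. By Jensen's inequality, (6) therefore also bounds $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$.

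Suppose $W>0$. Choose $\Pi$ and $\tau\leqslant1$ so that $\kappa=\#\{t:p_t\geqslant\tau\}\geqslant W\tau^{-\gamma}/2$. Let $P$ be the projection on these $\kappa$ frequencies. Put

$$\Lambda=\left(\frac{40}{1-\gamma}\right)^{1/(1-\gamma)},\qquad m=\left\lceil\frac{4\kappa\Lambda^\gamma}{1-\gamma}\right\rceil,\qquad N=\left\lfloor\frac{m\Lambda}{2\tau}\right\rfloor .$$

Then $m\leqslant\kappa\Lambda/8$ and $m\Lambda/(4\tau)\leqslant N\leqslant C\kappa/\tau$. As in optimal design (Kiefer and Wolfowitz, 1960), choose $f_1,\dots,f_m\in\mathcal F'$ to maximize the determinant of

$$S=\sum_{i=1}^mu_i\otimes u_i+I/N,\qquad u_i=(f_i-1)/m .$$

Take any $f_0\in\mathcal F'$, and let $u_0=(f_0-1)/m$ and $S_+=S+u_0\otimes u_0$. The numbers $\langle u_i,S_+^{-1}u_i\rangle$, $0\leqslant i\leqslant m$, add up to $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$, where $\Sigma$ belongs to the uniform prior on $f_0,\dots,f_m$ and $\lambda=m^2/((m+1)N)\geqslant\tau/\Lambda$. By (6), their sum is at most $2\kappa\Lambda^\gamma/(1-\gamma)\leqslant m/2$.

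Since

$$\det(S_+-u_i\otimes u_i)=(1-\langle u_i,S_+^{-1}u_i\rangle)\det S_+,$$

maximality shows that the number with $i=0$ is the smallest. It is therefore at most $1/2$, which is equivalent to $\langle u_0,S^{-1}u_0\rangle\leqslant1$.

Now let $f_0$ be a uniform random translate of a density drawn from $\Pi$. Then $E(u_0\otimes u_0)$ is diagonal in the Fourier basis, with entries $p_t/m^2$. It follows that $\operatorname{tr}PS^{-1}\leqslant m^2/\tau$. So $\Gamma=I-S^{-1}/N$ satisfies

$$\operatorname{tr}P\Gamma\geqslant\kappa-\frac{m^2}{\tau N}\geqslant\kappa-\frac{4m}\Lambda\geqslant\frac\kappa2 .$$

Consider the design $D$ with pairs $(1/m,f_i)$, $1\leqslant i\leqslant m$, and $g=1$. Replacing $\mu$ by 1 decreases the left side of (2). The minimizer then becomes $S^{-1}\sum u_i(x)u_i$, which is the row $\Gamma(x,\cdot)$ of the integral kernel of $\Gamma$. Hence $v_D(x)\geqslant\|\Gamma(x,\cdot)\|_2^2/N$. As $\|P(x,\cdot)\|_2^2=\kappa$ for all $x$, Lemma 2 gives

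$$\frac\kappa2\leqslant\operatorname{tr}P\Gamma\leqslant\sqrt\kappa\int\|\Gamma(x,\cdot)\|_2\,dx\leqslant38\sqrt{\kappa N}\,R_N .$$

Thus $\kappa\leqslant CN^{1-2\alpha}\leqslant C(\kappa/\tau)^{1-2\alpha}$. This means that $\kappa\leqslant C\tau^{-\gamma}$, and so $W\leqslant C$. $\square$

Given a prior, use the convolution kernel with Fourier coefficients $\psi(0)=1$ and $\psi(t)=np_t/(1+np_t)$, a version of the Watson–Leadbetter kernel. Its average mean integrated squared error is at most

$$\sum_{t\ne0}\left((1-\psi(t))^2p_t+\frac{\psi(t)^2}n\right)=\sum_{t\ne0}\frac{p_t}{1+np_t}\leqslant Cn^{\gamma-1}.$$

Its average $L_1$ error is then at most $Cn^{(\gamma-1)/2}=Cn^{-\beta}$, and Lemma 1 applies. $\square$

## 4. Proof of Theorem 2: the examples

We need a lower bound for kernel estimates. Like that of Devroye (1989), it rests on Khinchine's inequality. For independent zero mean $Y_l$, symmetrization and the constant of Szarek (1976) give

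$$E\Big|\sum Y_l\Big|\geqslant\frac1{\sqrt8}\,E\Big(\sum Y_l^2\Big)^{1/2}.\tag{7}$$

**Lemma 5.** *Let $f_1,\dots,f_M$ belong to a convex class, and let $g$ be their average. For signs $s_i=\pm1$, put $u_s=M^{-1}\sum s_i(f_i-g)$. If $\int u_s^2/g\leqslant4/n$ for all choices of signs, then*

$$L_n\geqslant\frac1{18M}\sum_i\int|f_i-g| .$$

**Proof.** Let $K$ have maximal error $r<\infty$. The functions $b_f(x)=f(x)-\langle K(x,\cdot),f\rangle$ satisfy $\int|b_f|\leqslant r$. Fix $x$, and let $s_i$ be the sign of $f_i(x)-g(x)$. Then

$$\frac1M\sum|f_i(x)-g(x)|=\frac1M\sum s_i\big(b_{f_i}(x)-b_g(x)\big)+\langle K(x,\cdot),u_s\rangle .\tag{8}$$

The first term on the right integrates to at most $2r$.

For the second, draw the sample from $g$. Put $Y_l=K(x,X_l)-EK(x,X_l)$ and $\psi_l=u_s(X_l)/(2g(X_l))$. Then $|\psi_l|\leqslant1$, $E\psi_l=0$ and $E\psi_l^2\leqslant1/n$. By the Cauchy–Schwarz inequality, independence and Jensen's inequality,

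$$E\Big(\sum Y_l^2\Big)^{1/2}\geqslant\sum_lE\frac{|Y_l\psi_l|}{(1+\sum_{j\ne l}\psi_j^2)^{1/2}}\geqslant\frac n{\sqrt2}\,E|Y_1\psi_1| .$$

The second term in (8) equals $2E(Y_1\psi_1)$. By (7) it is at most $8E|f_n(x)-Ef_n(x)|$, which integrates to at most $16r$. $\square$

**Case (iii).** Choose $s>0$ with $\alpha=(2s+1)/(4s+4)$, so that $\beta=s/(2s+1)$. Let $\mathcal F$ consist of the densities

$$1+\sum_{t\geqslant1}(a_t\cos2\pi tx+b_t\sin2\pi tx),\qquad\sum_t t^s\sqrt{a_t^2+b_t^2}\leqslant1 .$$

This is a convex invariant class of the type studied by Barron (1993). Apply Lemma 5 to the densities $1\pm T^{-s}\cos2\pi tx$, $1\leqslant t\leqslant T=\lceil n^{1/(2s+1)}\rceil$. The integral in its hypothesis is at most $T^{-2s-1}\leqslant1/n$, so $L_n\geqslant cn^{-\beta}$.

To bound $R_n$ we use thresholding, as in Donoho et al. (1996). Let $\theta$ be $E\cos2\pi tX_1$ or $E\sin2\pi tX_1$, and let $\theta+\xi$ be its empirical version. Shrink the latter towards zero by $\lambda$, stopping at zero. The error is at most $\min(|\theta|,2\lambda)+(|\xi|-\lambda)_+$. By Hoeffding's inequality, its mean square is at most

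$$4\lambda|\theta|+(8/n)e^{-n\lambda^2/2}.$$

At frequency $t$, use $\lambda=2\sqrt{\log_+(t/T_0)/n}$, where $T_0=n^{1/(2s+2)}$. Since $\lambda\leqslant C(t/T_0)^s/\sqrt n$, the sum over all coefficients is at most $C(T_0^{-s}/\sqrt n+T_0/n)=O(n^{-2\alpha})$. Hence $R_n=O(n^{-\alpha})$.

**A construction for the other cases.** The idea is to observe random lists that contain an unknown index among false ones. Short lists are rare and long lists are common. A nonlinear estimate can profit from the long lists, while a kernel estimate has to wait for the short ones. Similar random subsets are used in private estimation (Ye and Barg, 2018).

A *block* has parameters $M\geqslant2$ and $\eta_1,\dots,\eta_J>0$. Its points are pairs $(j,S)$, where $1\leqslant j\leqslant J$ is the *layer* and $S\subseteq\{1,\dots,M\}$. Let $\nu_j$ be the law of a set containing each index independently with probability $2^{-j}$. For a probability vector $\theta\in\mathbb R^M$, give $(j,S)$ the mass

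$$q_\theta(j,S)=\eta_j\nu_j(S)\Big(1+2^j\sum_{i\in S}\theta_i\Big).$$

The mass of the block is $2\sum\eta_j$, whatever $\theta$ is.

Take countably many blocks of total mass at most one. Represent their points by disjoint subintervals of $[0,1]$ of lengths $2\eta_j\nu_j(S)$. Spread each mass uniformly over its interval, and let the density be 1 on the rest of $[0,1]$. Letting $\theta$ vary freely in each block gives a convex class $\mathcal F$. If all blocks have one layer, its members take values in $[\frac12,\frac32]$.

**Lemma 6.** *For each block of such a class:*

(a) *$L_n\geqslant\eta_1/36$ whenever $n\sum_j\eta_j2^j\leqslant4M$.*

(b) *For each layer $j$, with $k=2^j$ and $T=N\eta_j$, some estimate based on $N$ observations has expected $L_1$ error on the block at most*

$$C\Big(\sum_l\eta_l2^{l/2}\Big)\min\left(1,\ \frac{1+M/k}T,\ \frac{\log M}T+\sqrt{\frac{\log M}{kT}}\right)^{1/2},$$

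*uniformly over $\mathcal F$, where $C$ is universal.*

**Proof.** (a) Let $f_i$ have $\theta$ equal to the $i$th unit vector, with the other blocks held fixed. Let $\bar s$ be the mean of the signs in Lemma 5. Given its size, $S$ is a simple random sample under $\nu_j$, so the conditional mean of $(\sum_{i\in S}(s_i-\bar s))^2$ is at most $|S|$. Since $g$ gives $(j,S)$ mass at least $\eta_j\nu_j(S)2^j|S|/M$,

$$\int\frac{u_s^2}g\leqslant\sum_j\frac{\eta_j2^j}M\,E_{\nu_j}\frac{(\sum_{i\in S}(s_i-\bar s))^2}{|S|}\leqslant\frac1M\sum_j\eta_j2^j\leqslant\frac4n .$$

For $i\neq l$, the first layer alone contributes $\eta_1$ to $\int|f_i-f_l|$. So the average of $\int|f_i-g|$ is at least $\eta_1/2$, and Lemma 5 applies.

(b) If $\sum\delta_i=0$, then under $\nu_l$ the sum $\sum_{i\in S}\delta_i$ has mean zero and variance at most $2^{-l}|\delta|^2$. An error $\delta=\hat\theta-\theta$ between probability vectors thus causes an $L_1$ error of at most $|\delta|\sum\eta_l2^{l/2}$.

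Let $N_i$ count the observations in layer $j$ of the block for which $i\in S$. It is binomial with mean $T(2/k+(1-1/k)\theta_i)$. This gives an unbiased estimate $\theta+\xi$ of $\theta$ with $|\xi_i|\leqslant2|N_i-EN_i|/T$. Let $\hat\theta$ be its Euclidean projection on the simplex. Then

$$|\delta|^2\leqslant\sum\xi_i\delta_i,\qquad\sum|\delta_i|\leqslant2.$$

In particular, $|\delta|\leqslant2$ and $E|\delta|^2\leqslant E|\xi|^2\leqslant4(1+2M/k)/T$.

For the third bound, let $Z$ be the least $z\geqslant0$ such that $|N_i-EN_i|\leqslant\sqrt{2zEN_i}+z$ for all $i$. Bernstein's inequality gives $P(Z>z)\leqslant2Me^{-z}$, so $EZ\leqslant C\log M$. Since $\sum\sqrt{\theta_i}\,|\delta_i|\leqslant|\delta|$,

$$|\delta|^2\leqslant C\left(|\delta|\sqrt{Z/T}+\sqrt{Z/(kT)}+Z/T\right).$$

Therefore $|\delta|^2\leqslant C(Z/T+\sqrt{Z/(kT)})$, and we take expectations. $\square$

For a block with one layer, of parameter $\eta$, part (b) bounds the error by

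$$C\eta\min\left(\Big(\frac M{N\eta}\Big)^{1/2},\ \Big(\frac{\log M}{N\eta}\Big)^{1/4}\right).\tag{9}$$

**Case (i).** For each $J\geqslant1$, take a block with $J$ layers and

$$M=2^J,\qquad\eta_j=r2^{-j/2},\qquad r=\tfrac18J^{-6}M^{-(3\alpha-1)/(2-2\alpha)} .$$

The total mass is less than one. With $y=rN$, the block can be estimated with error at most

$$CJ^{3/2}r\min\big(y^{-1/3},\,M^{1/4}y^{-1/2}\big).$$

To see this, apply Lemma 6(b) as follows:

- If $y<2^{3/2}$, use the first term of the minimum.
- If $y>M^{3/2}$, use the second term with $j=J$.
- Otherwise, use the third term with $y^{2/3}/2<k\leqslant y^{2/3}$, for which $T=y/\sqrt k\geqslant k$.

Bound the last minimum by the geometric mean with weights $3-6\alpha$ and $6\alpha-2$. The error on the block is then at most

$$CJ^{3/2}r^{1-\alpha}M^{(3\alpha-1)/2}N^{-\alpha}\leqslant CJ^{-3/2}N^{-\alpha}.$$

Summing over $J$ gives $R_N=O(N^{-\alpha})$.

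On the other hand, $\sum\eta_j2^j\leqslant4r\sqrt M$. By Lemma 6(a), $L_n\geqslant cr$ whenever $n\leqslant\sqrt M/r$, and in particular whenever $n\leqslant M^{\alpha/(1-\alpha)}$. The smallest such $J$ gives $L_n\geqslant cn^{-\beta}(\log n)^{-6}$.

**Case (ii).** For each $i\geqslant1$, take a block with one layer and

$$M=2^i,\qquad\eta=\tfrac18i^{-6}M^{-(4\alpha-1)/(2-2\alpha)}.$$

The ratios are bounded by 3. Bound the minimum in (9) by the geometric mean with weights $4\alpha-1$ and $2-4\alpha$. The error on the block is at most

$$Ci^{1/4}\eta^{1-\alpha}M^{(4\alpha-1)/2}N^{-\alpha}\leqslant Ci^{-2}N^{-\alpha},$$

so $R_N=O(N^{-\alpha})$. By Lemma 6(a), $L_n\geqslant\eta/36$ whenever $n\leqslant M^{(2\alpha+1)/(2-2\alpha)}$. The smallest such $i$ gives the stated bound. $\square$

## 5. Rates close to $1/\sqrt n$

Theorem 2 shows that kernel estimates can lose a power of $n$ however close $\alpha$ is to $1/2$. On the finer scale of slowly varying factors, we can say exactly when there is no loss.

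**Theorem 3.** *Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing and slowly varying. The following are equivalent:*

(a) *every convex class with $R_n=O(\ell(n)/\sqrt n)$ has $L_n=O(\ell(n)/\sqrt n)$;*

(b) *$\ell(n^2)=O(\ell(n))$.*

For example, if a convex class has minimax rate $(\log n)^a(\log\log n)^b/\sqrt n$ with $a>0$, then kernel estimates attain that rate, including both logarithmic factors. The corresponding implication fails for $\exp((\log\log n)^2)/\sqrt n$.

**Proof of Theorem 3.** Recall that $\ell(x)=o(x^\varepsilon)$ for every $\varepsilon>0$. Assume (b) and $R_n=O(\ell(n)/\sqrt n)$. For large $n$, Theorem 1 applies with $N=n^3$. It gives $\sqrt nL_n=O(\ell(n^3))=O(\ell(n))$.

Now suppose that (b) fails. Since $(5/4)^4>2$, the ratio $\ell(x^{5/4})/\ell(x)$ is unbounded. By monotonicity and slow variation, it is also unbounded along the squares of integers. For each $i\geqslant1$ we can thus find an integer $M=M_i\geqslant3$ such that $A=\ell(M^{5/2})$ satisfies

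$$A\geqslant4^i\ell(M^2),\qquad A^{3/2}(\log M)^{1/4}\leqslant M^{1/8}.$$

Take a block with one layer, this $M$, and $\eta=4^{-i}A^2/M\leqslant4^{-i}$. The blocks have total mass at most $2/3$.

By (9), $\sqrt N$ times the error on block $i$ is at most

$$C\min\left(2^{-i}A,\ \eta^{3/4}(N\log M)^{1/4}\right).$$

For $N\geqslant M^{5/2}$ the first term is at most $2^{-i}\ell(N)$. For $N<M^{5/2}$ the second is at most $2^{-i}$. Summing over $i$ gives $R_N=O(\ell(N)/\sqrt N)$.

Finally, let $n=\lceil M/\eta\rceil$, so that $n\leqslant M^2$ and $2n\eta\leqslant4M$. By Lemma 6(a),

$$36\sqrt n\,L_n\geqslant\sqrt{M\eta}=2^{-i}A\geqslant2^i\ell(n).$$

Since $i$ is arbitrary, (a) fails. $\square$
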